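\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathrm{res}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Comp}{\mathsf{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

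\title{The Price of Unbounded Variance for\\ Affine Variational Inequalities under the Minty Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alacaoglu and Kim showed that $\Ot(\eps^{-4})$ stochastic oracle calls give residual $\eps$ for a class of nonmonotone variational inequalities, even if the variance grows like $B^2\|z\|^2+\sigma^2$. Their motivating examples have affine operators and unbounded constraint sets. We determine how far this bound can be improved for affine operators. We assume a Minty solution of norm at most $R$, and constraints that involve $m$ coordinates of a space of arbitrary dimension. We count only oracle calls, allow queries anywhere, and treat the problem constants as known and fixed. For $B>0$, the optimal complexity is $\widetilde\Theta(\min\{\sqrt{m+1}\,\eps^{-2},\eps^{-4}\})$. For $B=0$, it is $\Ot(\eps^{-2}+m\eps^{-1})$. For sufficiently small $\eps$, it equals $(\sigma+BR)(\sigma+\sqrt{m+1}\,BR)/\eps^2$ up to logarithmic factors. Thus unbounded variance costs the square root of the number of constraints. The lower bound holds for randomized algorithms that may reuse random seeds. It also shows that the dimension-free exponent $4$ is optimal already for copositive linear complementarity problems.
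\end{abstract}

\section{Introduction}
We ask how many noisy evaluations of an affine operator $G(z)=Az+b$ on $\R^d$ are needed to
\begin{equation}\label{eq:vi}
\text{find } z^\star \text{ such that } 0\in G(z^\star)+\partial r(z^\star),
\end{equation}
where $r$ is proper, closed and convex. The main example of this variational inequality (VI) takes $r$ to be the indicator of $\R^m_+\times\R^{d-m}$. It is then a mixed linear complementarity problem (LCP) with $m$ sign constraints. The optimality conditions of linear programs, quadratic programs and quadratic games have this form \cite{FP}.

\medskip\noindent\textbf{Variance assumptions.}
When $A$ is sampled, the variance of the oracle grows with $\|z\|^2$, so it is typically unbounded on an unbounded domain. This led Alacaoglu and Kim \cite{AK} to work with the variance bound $B^2\|z-z_0\|^2+\sigma^2$. They analyzed three algorithms for nonmonotone problems and obtained the complexity $\Ot(\eps^{-4})$ for each. This is the order that was known for $B=0$, which suggests that the weaker assumption is free. We show that it is not free for affine operators, and we find its cost.

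\medskip\noindent\textbf{Notation and residual.}
We place the initial point $z_0$ at the origin. Norms are Euclidean or spectral, and $(\cdot)_+$ is the coordinatewise positive part. The symbols $\gtrsim$ and $\asymp$ hide absolute constants. As in \cite{AK}, accuracy is measured by
\[
\res(z)=\dist\big(0,G(z)+\partial r(z)\big).
\]

\noindent\textbf{Role of monotonicity and constraints.}
A solution $z^\star$ is a \emph{weak Minty solution} with parameter $\rho\ge0$ \cite{DDJ} if
\begin{equation}\label{eq:minty}
\ip{u}{z-z^\star}\ge-\rho\|u\|^2\qquad\text{whenever } u\in G(z)+\partial r(z).
\end{equation}
For $\rho=0$ it is a \emph{Minty solution}. Without constraints, an affine operator with a Minty solution is monotone. With sign constraints, $\ip{A\delta}{\delta}$ need only be nonnegative on a cone. The constraints therefore make nonmonotonicity possible, and their number turns out to govern the complexity.

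\subsection{Assumptions}
Write $\R^d=X\oplus Y$ with $X=\R^m$, and denote the two components of a vector by subscripts $X,Y$.

\begin{assumption}\label{as:1}
We have $G(z)=Az+b$ with $\|A\|\le L$, and $r(z)=h(z_X)$ with $h$ proper, closed and convex. There is a Minty solution $z^\star$ with $\|z^\star\|\le R$.
\end{assumption}

After a rotation, this allows any polyhedron defined by $m$ inequalities.

\begin{assumption}\label{as:2}
The seeds $\xi$ are i.i.d., and for all $z\in\R^d$,
\[
\E\,\Gt(z,\xi)=G(z),\qquad \E\|\Gt(z,\xi)-G(z)\|^2\le B^2\|z\|^2+\sigma^2 .
\]
\end{assumption}

An algorithm knows $d,m,r,L,R,B,\sigma,\eps$. It may be randomized and adaptive, and its computation is unrestricted. One oracle call returns $\Gt(z,\xi)$ at a point $z\in\R^d$ of its choice, with either a fresh seed or a seed used before. The seeds themselves are not revealed.

Let $\Comp(\eps)$ be the infimum of the numbers $N$ for which some algorithm achieves $\E\,\res(z^\out)\le\eps$ with at most $N$ expected calls, on all instances satisfying Assumptions~\ref{as:1} and~\ref{as:2} in all dimensions. We assume throughout that $\sigma+BR>0$, and set
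\begin{equation}\label{eq:chi}
S=\sigma+BR,\qquad \chi=1+\frac{\sqrt m\,BR}{S},\qquad\text{so that}\qquad \chi S^2\asymp(\sigma+BR)(\sigma+\sqrt{m+1}\,BR).
\end{equation}

\subsection{Contributions and Comparisons}
The following results hold in the model above, when $\eps/(LR)$ is below an absolute constant.
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove
\[
\Comp(\eps)\gtrsim\min\Big\{m+\frac{\chi S^2}{\eps^2},\ \frac{S^2L^2R^2}{\eps^4}\Big\}.
\]
The hard instances are mixed LCPs whose samples are affine and mean-square Lipschitz. They satisfy the hypotheses of all three main theorems of \cite{AK}. Hence none of those dimension-free bounds admits an exponent below $4$, even for affine operators.
\item In Section~\ref{sec:upper}, we attain $\chi S^2/\eps^2$ up to logarithms and terms of lower order in $1/\eps$. For fixed $L,R,\sigma$ and fixed $B>0$, our upper and lower bounds match up to logarithms for every $m$.
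\item The bounds separate the two variance assumptions. Compare $(B,\sigma)=(0,S)$ with $(B,\sigma)=(S/R,0)$. On the ball of radius $R$, the second pair allows no more variance than the first. Yet for small $\eps$ its complexity is larger by a factor $\sqrt{m+1}$, up to logarithms.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
 & Operator & Structure & Variance & Complexity\\
\midrule
\cite{AK} & Lipschitz & $\rho<1/L$ & $B\ge0$ & $\Ot(\eps^{-4})$\\
\cite{Ala} & Lipschitz & monotone & $B\ge0$ & $\Ot(\eps^{-2})$\\
\cite{Colombo} & Lipschitz & $r=0$, $\rho\le1/(4L)$ & $B=0$ & $\Theta(\eps^{-4})$\\
\midrule
Thm.~\ref{th:lower} & affine & any $\rho\ge0$ & $B>0$ & $\Omega(\min\{\sqrt{m+1}\,\eps^{-2},\eps^{-4}\})$\\
Thm.~\ref{th:upper} & affine & $\rho=0$ & $B>0$ & $\Ot(\min\{\sqrt{m+1}\,\eps^{-2},\eps^{-4}\})$\\
Thm.~\ref{th:upper} & affine & $\rho=0$ & $B=0$ & $\Ot(\eps^{-2}+m\eps^{-1})$\\
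\bottomrule
\end{tabular}
\caption{Oracle calls for fixed $L,R,B,\sigma$. The second row is stated in \cite{Ala} for the gradient mapping. The third row assumes a fresh observation at each call.}
\label{tab}
\end{table}

\paragraph{Discussion about Table~\ref{tab}.}
For monotone problems, Alacaoglu \cite{Ala} has since improved the bound of \cite{AK} to $\Ot(\eps^{-2})$; see also \cite{JLZ}. In that bound $B$ enters through $\sigma+BR$, and the number of constraints does not appear.

The closest lower bound we know is reported by Zhang et al.\ \cite[Section~3.3]{Colombo}. It settles the exponent for unconstrained weak Minty problems with general Lipschitz operators. Our bound holds for the much smaller class of affine operators, at $\rho=0$ and with seed reuse, and it gives the dependence on $m$ and $B$. It necessarily uses constraints.

For nonconvex minimization, Fazla et al.\ \cite{Fazla} showed that quadratic variance growth worsens the complexity. There the stationary points may be far from the origin, whereas here a solution lies within distance $R$. In minimization with bounded variance, seed reuse and mean-square smoothness lower the exponent from $4$ to $3$ \cite{Arjevani}. Theorem~\ref{th:lower} rules out such a dimension-free gain for LCPs with a Minty solution.

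The sources of our techniques are given where they are used. Full proofs are in the appendices.

\section{Lower Bound}\label{sec:lower}
Call an $m\times m$ random matrix \emph{standard} if its entries are i.i.d.\ $\cN(0,1/m)$, and let $\be=m^{-1/2}(1,\dots,1)$. For $\omega\sim\cN(0,1)$, define the absolute constants $a_0$ and $\gamma$ by
\begin{equation}\label{eq:gamma}
\Pr(\omega>a_0)=4^{-6},\qquad \gamma=2/\|(\omega-a_0)_+\|_{L^2}.
\end{equation}

\subsection{Construction Ideas}
The variables are $x\in\R^m_+$ and the free variables $(y,s)\in\R^n\times\R$. Let $W$ be standard, let $u$ be an independent uniform unit vector in $\R^n$, and let $D=R/2$. Set $t(s)=s$ if $BD\ge\sigma$, and $t(s)=D$ otherwise. For positive parameters $\ell,\alpha,\mu$ and an absolute constant $\kappa$, define
\begin{equation}\label{eq:inst}
\begin{aligned}
G_x&=\ell\big(x-\gamma Wx+\kappa\ip{\be}{x}\be\big)+\alpha\big(\ip{u}{y}-D\big)\be,\\
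G_y&=\mu\big(y-t(s)u\big),\\
G_s&=\mu(s-D).
\end{aligned}
\end{equation}
This operator vanishes at $z^\star=(0,Du,D)$. With high probability the matrix acting on $x$ is copositive, meaning that its quadratic form is nonnegative on $\R^m_+$. A very small $\mu$ then suffices to make $z^\star$ a Minty solution.

A seed consists of a standard matrix $\Xi$ and an independent Bernoulli variable $\zeta$ with mean $p$. The oracle is
\begin{equation}\label{eq:oracle}
\Gt_x=G_x+B\,\Xi x,\qquad \Gt_y=\mu\Big(y-\frac{\zeta}{p}\,t(s)u\Big),\qquad \Gt_s=G_s,\qquad \frac1p=1+\frac{\max\{\sigma,BD\}^2}{\mu^2D^2}.
\end{equation}
Hiding a direction behind a rare event is a device from \cite{Arjevani}.

An algorithm has two ways to succeed. It can learn $u$ and use $y$ to cancel the last term of $G_x$, which takes about $1/p$ calls. Otherwise it must solve the LCP in $x$ with that term present. This amounts to finding an approximate nonzero fixed point of $x\mapsto(\gamma Wx+\beta\be)_+$ for some $\beta$.

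Such maps describe random neural networks with global inhibition and random Lotka--Volterra systems, whose instability at large gain is known in physics \cite{SCS,KS,Bunin}. We turn this instability into a lower bound for all adaptive algorithms. The Gaussian conditioning that we use is familiar from Bolthausen's iteration \cite{Bolthausen} and from matrix-vector lower bounds \cite{BHSW}.

\subsection{Complexity Analysis}
\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for all $m\ge0$ and $0<\eps\le cLR$,
\[
\Comp(\eps)\ge c\min\Big\{m+\frac{\chi S^2}{\eps^2},\ \frac{S^2L^2R^2}{\eps^4}\Big\}.
\]
The bound holds already for mixed LCPs with $m$ sign constraints in which every $\Gt(\cdot,\xi)$ is affine and
\begin{equation}\label{eq:msl}
\E\|\Gt(z,\xi)-\Gt(z',\xi)\|^2\le(L^2+B^2)\|z-z'\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
Taking $m=\lceil S^2L^2R^2/\eps^4\rceil$ gives the bound $\Omega(S^2L^2R^2/\eps^4)$, in dimension polynomial in $LR/\eps$ and $S/\eps$. It carries over to ordinary copositive LCPs. Write each free variable as a difference of two nonnegative ones, say $z=Pz'$, and use the operator $P^\top G(Pz')$. Its matrix is copositive by \eqref{eq:copos} below, and it has a Minty solution of norm $\|z^\star\|$. Its residual at $z'$ is at least $\res(Pz')$, and $L,B,\sigma$ at most double.
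\end{remark}

The proof uses three lemmas. The first fixes $\kappa$.

\begin{lemma}\label{lem:copos}
There is an absolute constant $\kappa\ge1$ such that, for all large $m$, with probability at least $0.9$ a standard $W$ satisfies $\|W\|\le3$ and
\[
\|x\|^2-\gamma\ip{x}{Wx}+\kappa\ip{\be}{x}^2\ge\ip{\be}{x}^2\qquad\text{for all }x\ge0 .
\]
\end{lemma}

The second says that a fixed point needs $\Omega(m)$ exact products, even at constant relative accuracy.

\begin{lemma}\label{lem:exact}
There is an absolute constant $c_0>0$ such that the following holds for all large $m$. If a randomized algorithm outputs $x$ after at most $c_0m$ adaptive products $q\mapsto Wq$ with a standard $W$, then with probability at least $0.95$,
\[
\|x-(\gamma Wx+\beta\be)_+\|\ge\tfrac1{20}\|x\|\qquad\text{for all }\beta\ge-\kappa\|x\|.
\]
\end{lemma}

The third converts noisy products into fewer exact ones. A \emph{$\nu$-noisy product} returns $(W+\nu\Xi_j)q$, where $\Xi_1,\Xi_2,\dots$ are independent standard matrices and the algorithm chooses both $q$ and $j$.

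\begin{lemma}\label{lem:sim}
Let $\nu\ge0$ and $0<\theta\le1$. Any algorithm that makes at most $N$ $\nu$-noisy products can be simulated by one that receives $\widehat W=W+Z/\sqrt\theta$, with $Z$ standard and independent, and makes at most
\[
\frac{5N}{\theta(1+\nu^2)}
\]
exact products. For every fixed $W$, the two outputs have the same distribution.
\end{lemma}

\paragraph{Proof sketch for Theorem~\ref{th:lower}.}
We take $\alpha\asymp\eps/R$, so that the last term of $G_x$ cannot be ignored, and $\mu=\alpha^2/\ell$, so that the Minty condition holds. Learning $u$ then takes $1/p\gtrsim S^2\ell^2R^2/\eps^4$ calls. Products with $W$ have noise level $\nu\asymp B/\ell$, so finding a fixed point takes at least order $m(1+B^2/\ell^2)$ calls. The first cost increases with $\ell$ and the second decreases. Balancing them gives $\sqrt m\,BRS/\eps^2$.

\section{A Matching Algorithm}\label{sec:upper}
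\subsection{Algorithmic Ideas}
The balance above suggests an algorithm. We learn the relevant part of $A$ to accuracy $\lambda$, and use it to take proximal steps of size $1/\lambda$ instead of $1/L$.

The outer loop is a stochastic version of the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}. Jiang and Mokhtari \cite{JM} combined that method with a Jacobian model learned online, for deterministic monotone equations. We also learn a model, using Broyden's update \cite{Broyden}. The new difficulty is to keep the number of updates close to $m$, when $d$ is arbitrary and the products are noisy.

Set
\[
\eps'=\eps/43,\qquad \lambda\ge\eps'/R,\qquad M=A+\lambda I,\qquad K=\lceil64\lambda^2R^2/\eps'^2\rceil\,\lceil\log_2(LR/\eps')\rceil .
\]
Let $\bar h$ be $h$ plus the indicator of the ball of radius $3R$ in $X$, and let $\bar r(z)=\bar h(z_X)$. All oracle calls in this section use fresh seeds.

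\begin{algorithm}[ht]
\caption{Proximal extragradient with step size $1/\lambda$}\label{alg:outer}
Set $w_0=0$ and $\hat z=0$. For $k=0,\dots,K-1$:
\begin{enumerate}[nosep]
\item Compute $g_k$ with $\|g_k-G(w_k)\|\le\eps'/8$.
\item Find $\Delta_k$ and $v_k\in\partial\bar r(w_k+\Delta_k)$ with
\begin{equation}\label{eq:inner}
\|g_k+M\Delta_k+v_k\|\le(\lambda\|\Delta_k\|+\eps')/8 .
\end{equation}
\item If $\lambda\|\Delta_k\|\le\eps'$, set $\hat z=w_k+\Delta_k$ and leave the loop.
\item Let $\hat u_k$ be $v_k$ plus the mean of $\lceil36S^2/\eps'^2\rceil$ samples at $w_k+\Delta_k$. Let $w_{k+1}$ be the projection of $w_k-\hat u_k/(5\lambda)$ onto the ball of radius $R$.
\end{enumerate}
Output $z^\out=\prox_{r/L}(\hat z-\hat g/L)$, where $\hat g$ is the mean of $\lceil4S^2/\eps'^2\rceil$ samples at $\hat z$.
\end{algorithm}

To carry out step~2, put $\tau=\lambda/2000$ and $s_0=\eps'/\lambda$. We use two subroutines, which Lemma~\ref{lem:sub} implements with high probability.
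\begin{itemize}
\item $\mathtt{Product}(\Delta)$ returns $p$ with $\|p-M\Delta\|\le\tau\|\Delta\|$.
\item $\mathtt{Solve}(x,g)$ returns $\Delta$ with $\Delta_X=x$ and $\|(g+M\Delta)_Y\|\le\tau\|\Delta\|$.
\end{itemize}
We maintain a subspace $V\supseteq X$ and a linear model $H\colon V\to\R^d$ of $M$. Both are kept from one outer iteration to the next. Initially $V=X$, and $H$ is obtained by applying $\mathtt{Product}$ to the coordinate vectors.

For $\Delta\in V$, the operation $\mathtt{Check}(\Delta)$ computes $p=\mathtt{Product}(\Delta)$. If $\|p-H\Delta\|>3\tau\|\Delta\|$, it makes the \emph{update}
\[
H\leftarrow H+(p-H\Delta)\Delta^\top/\|\Delta\|^2 .
\]
For the current $g$, define a quadratic form on $X\times\R$ by
\begin{equation}\label{eq:Q}
Q(x,s)=\min_{\Delta\in V,\ \Delta_X=x}\Big\{\|\Delta\|^2+s^2+\tau^{-2}\big\|\big(H\Delta+\tfrac{s}{s_0}g\big)_Y\big\|^2\Big\}.
\end{equation}
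Let $\Delta(x)$ be the minimizer for $s=s_0$. It is an affine function of $x$.

\begin{algorithm}[ht]
\caption{Step 2 of Algorithm~\ref{alg:outer}, for $w=w_k$ and $g=g_k$}\label{alg:inner}
Repeat the following round.
\begin{enumerate}[nosep,label=(\alph*)]
\item Find $x$ such that $\Delta=\Delta(x)$ and $v=-(g+H\Delta)_X$ satisfy $v\in\partial\bar h(w_X+x)$.
\item Run $\mathtt{Check}(\Delta)$. If it makes an update, end the round.
\item If $\|(g+H\Delta)_Y\|\le200\,\tau(\|\Delta\|^2+s_0^2)^{1/2}$, return $(\Delta,v)$.
\item Compute $\Delta'=\mathtt{Solve}(x,g)$ and run $\mathtt{Check}(P_V\Delta')$, where $P_V$ is the orthogonal projection onto $V$. If it makes an update, end the round.
\item If $\Delta'\notin V$, let $f$ be the unit vector along $\Delta'-P_V\Delta'$. Add $f$ to $V$ and set $Hf=\mathtt{Product}(f)$.
\end{enumerate}
\end{algorithm}

\subsection{Complexity Analysis}
\begin{theorem}\label{th:upper}
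Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\eps\le LR$. Algorithm~\ref{alg:outer} can be implemented so that $\E\,\res(z^\out)\le\eps$ and the number of oracle calls is at most
\begin{align}
&\Ot\Big(\frac{\chi S^2}{\eps^2}+(m+1)\Big(1+\frac{LR}{\eps\sqrt\chi}\Big)\Big)&&\text{if }\lambda=\eps\sqrt\chi/R,\label{eq:up1}\\
&\Ot\Big(\frac{L^2R^2}{\eps^2}\Big(1+\frac{S^2}{\eps^2}\Big)\Big)&&\text{if }\lambda=8L.\label{eq:up2}
\end{align}
The hidden factors are polylogarithmic in $2+LR/\eps$ and, for \eqref{eq:up1} only, in $m+2$.
\end{theorem}

\begin{remark}
The new bound is \eqref{eq:up1}. Bound \eqref{eq:up2} is the usual mini-batch rate, as in \cite[Theorem~2.1]{AK}, and is included to display its parameters.

Step~(a) uses no oracle calls, but it solves a nonmonotone VI in dimension $m$. We make no claim about its running time.

For $B=0$, our subroutines query at distance of order $\sigma R/\eps$, so they use the variance bound far from the solution. If the samples are affine and seeds may be reused, this is unnecessary. In that case $B=0$ forces every sample to have linear part $A$, and two calls give an exact product.
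\end{remark}

\paragraph{Proof sketch.}
There are $K=\Ot(\lambda^2R^2/\eps^2)$ outer iterations, each costing $\Ot(1+S^2/\eps^2)$ outside step~2. A round of Algorithm~\ref{alg:inner} costs $\Ot(1+L/\lambda+B^2/\lambda^2)$. A round that does not return either reduces the Frobenius error of $H$, or divides $\det Q$ by a constant. Since $Q$ has only $m+1$ variables, a combined potential limits the total number of rounds to $\Ot(m+K)$. The choice $\lambda=\eps\sqrt\chi/R$ balances the two costs.

\begin{corollary}\label{cor}
Consider the class given by Assumptions~\ref{as:1} and~\ref{as:2}.
\begin{enumerate}[label=(\roman*)]
\item For all sufficiently small $\eps$, depending on $m,L,R,B,\sigma$,
\[
\Comp(\eps)=\widetilde\Theta\Big(\frac{(\sigma+BR)(\sigma+\sqrt{m+1}\,BR)}{\eps^2}\Big).
\]
\item For fixed $L,R,B>0$ and $\sigma\ge0$, as $\eps\to0$ we have, uniformly in $m$,
\[
\Comp(\eps)=\widetilde\Theta\big(\min\{\sqrt{m+1}\,\eps^{-2},\ \eps^{-4}\}\big).
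\]
\item For fixed $L,R,\sigma>0$ and $B=0$, we have $\Comp(\eps)=\Ot(\eps^{-2}+m\eps^{-1})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), the term $\chi S^2/\eps^2$ determines both Theorem~\ref{th:lower} and \eqref{eq:up1} once $\eps$ is small. For (ii), we have $\chi=\Theta(\sqrt{m+1})$. If $m+1\le\eps^{-4}$, both $m+1$ and $(m+1)^{3/4}\eps^{-1}$ are at most $\sqrt{m+1}\,\eps^{-2}$, so \eqref{eq:up1} matches Theorem~\ref{th:lower}. For larger $m$, use \eqref{eq:up2}. Part (iii) is \eqref{eq:up1} with $\chi=1$.
\end{proof}

For example, with $m=\lceil1/\eps\rceil$ constraints, the optimal exponent is $2$ for $B=0$ and $5/2$ for every fixed $B>0$.

\section{Conclusions}
For affine VIs with a Minty solution and fixed $B>0$, the bound of \cite{AK} improves to $\min\{\sqrt{m+1}\,\eps^{-2},\eps^{-4}\}$ and no further, up to logarithms. The factor $\sqrt{m+1}$ in the leading term disappears if the variance is bounded or if the operator is monotone.

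Three questions remain. First, our lower bound covers every $\rho\ge0$, but we have proved \eqref{eq:up1} only for $\rho=0$. Second, the operators \eqref{eq:inst} do not come from min-max problems. There the oracle would also give products with $A^\top$, and the answer may differ. Third, we do not know whether the term containing $LR/\eps$ in \eqref{eq:up1} is optimal.

\appendix
\section{Preliminaries}
\begin{fact}[Gaussian tools; see \cite{BLM,Nelson,Vershynin}]\label{f:gauss}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $F$ is an $l$-Lipschitz function of a vector of i.i.d.\ $\cN(0,1)$ variables, then $\mathrm{Var}\,F\le l^2$ and $\Pr(F\ge\E F+t)\le e^{-t^2/(2l^2)}$ for $t\ge0$.
\item A standard matrix has norm at most $3$ with probability at least $1-e^{-m/2}$.
\item (Sudakov--Fernique.) If centered Gaussian processes satisfy $\E(U_x-U_{x'})^2\le\E(U'_x-U'_{x'})^2$ for all $x,x'$, then $\E\sup U_x\le\E\sup U'_x$.
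\item (Hypercontractivity.) For independent $\omega,\omega'\sim\cN(0,1)$ and $t\in[0,1]$,
\[
\big\|\E[\varphi(\sqrt t\,\omega+\sqrt{1-t}\,\omega')\mid\omega]\big\|_{L^2}\le\|\varphi(\omega)\|_{L^{1+t}} .
\]
\end{enumerate}
\end{fact}

\begin{fact}\label{f:adapt}
Suppose independent standard matrices are queried adaptively at unit vectors, each orthogonal to the earlier queries to the same matrix. Then each answer is $\cN(0,I/m)$ and independent of the past.
\end{fact}
\begin{proof}
By induction and rotation invariance, given the past, the matrices restricted to the orthogonal complements of their queries have i.i.d.\ $\cN(0,1/m)$ entries in any orthonormal bases.
\end{proof}

\begin{fact}[see \cite{HS}]\label{f:mom}
If $\E\|U-\E U\|^2\le v^2$ and $\delta\le1/2$, then $O((1+v^2/a^2)\log(1/\delta))$ independent copies of $U$ give an estimate within $a$ of $\E U$ with probability at least $1-\delta$.
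\end{fact}
\begin{proof}
Take $\lceil8\log(1/\delta)\rceil$ group means of $1+\lceil36v^2/a^2\rceil$ copies each. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta$ more than half are within $a/3$ of $\E U$. Return a group mean that is within $2a/3$ of more than half of them.
\end{proof}

\begin{fact}\label{f:nat}
For $\eta>0$, we have $\|z-\prox_{\eta r}(z-\eta G(z))\|\le\eta\,\res(z)$.
\end{fact}
\begin{proof}
If $v\in\partial r(z)$, then $z=\prox_{\eta r}(z+\eta v)$. Now use that the proximal map is nonexpansive.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\subsection{Copositivity}
\begin{proof}[Proof of Lemma~\ref{lem:copos}]
For $a>0$, let $T=\{x\ge0:\|x\|=1,\ \ip{\be}{x}\le a\}$. Unit vectors satisfy
\[
\|xx^\top-x'x'^\top\|_F^2=2-2\ip{x}{x'}^2\le2\|x-x'\|^2 .
\]
Let $\omega\sim\cN(0,I_m)$ and $t>0$. For $x\in T$, we have $\ip{\omega}{x}\le ta\sqrt m+\|(\omega-t\mathbf 1)_+\|$. Fact~\ref{f:gauss}(iii) therefore gives
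\[
\E\sup_{x\in T}\ip{x}{Wx}\le\sqrt{2/m}\ \E\sup_{x\in T}\ip{\omega}{x}\le\sqrt2\,\big(ta+\|(\omega_1-t)_+\|_{L^2}\big).
\]
Choose first $t$ and then $a$, both absolute constants, so that the right side is at most $1/(2\gamma)$.

By Fact~\ref{f:gauss}(i) and (ii), with probability at least $1-e^{-m/(8\gamma^2)}-e^{-m/2}$ the supremum is at most $1/\gamma$ and $\|W\|\le3$. The claim then holds on $T$ for any $\kappa\ge1$. For the remaining nonnegative unit vectors it holds with $\kappa=1+3\gamma/a^2$. Homogeneity gives it for all $x\ge0$.
\end{proof}

\subsection{Exact products}
\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Fix the algorithm's random choices, and treat its output as one more query. After orthogonalizing and padding, the queries are orthonormal vectors $q_1,\dots,q_J$, where $J=\lfloor c_0m\rfloor+1$, and the output lies in their span. By Fact~\ref{f:adapt}, the answers $\eta_j=Wq_j$ are i.i.d.\ $\cN(0,I/m)$. Each $q_j$ is a function of $\eta_1,\dots,\eta_{j-1}$.

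We first fix a deterministic unit vector $a\in\R^J$ and a number $\beta$, and set
\[
x_a=\sum_ja_jq_j,\qquad U=\Big(\gamma\sum_ja_j\eta_j+\beta\be\Big)_+,\qquad \varphi(\omega)=(\gamma\omega+\beta)_+ .
\]
We claim that, for large $m$,
\begin{equation}\label{eq:fixed}
\Pr\big(\|x_a-U\|<\tfrac1{10}\big)\le2e^{-m/(800\gamma^2)} .
\end{equation}
The coordinates of $\sqrt m\,U$ have the law of $\varphi(\omega)$ with $\omega\sim\cN(0,1)$, so $\E\|U\|^2=\|\varphi\|_{L^2}^2$. Also, $U$ is a $(\gamma/\sqrt m)$-Lipschitz function of the Gaussian vector $(\sqrt m\,\eta_j)_j$.

\smallskip\noindent\emph{Case 1: $\|\varphi\|_{L^2}>2$.}
By Fact~\ref{f:gauss}(i), $\E\|U\|\ge2-\gamma/\sqrt m\ge1.5$. Hence $\|U\|\ge1.1$ except with probability $e^{-0.08m/\gamma^2}$. Since $\|x_a\|=1$, this gives \eqref{eq:fixed}.

\smallskip\noindent\emph{Case 2: $\|\varphi\|_{L^2}\le2$.}
By \eqref{eq:gamma} we have $\beta\le-\gamma a_0$, so $\Pr(\varphi>0)\le4^{-6}$. H\"older's inequality gives
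\[
\|\varphi\|_{L^{3/2}}\le\Pr(\varphi>0)^{1/6}\,\|\varphi\|_{L^2}\le\tfrac12 .
\]
Let $i$ be the first index with $\sum_{j\le i}a_j^2\ge1/2$, and let $f$ be the unit vector along $\sum_{j\le i}a_jq_j$. Then $\ip{f}{x_a}\ge1/\sqrt2$.

The vector $f$ is determined by $\eta_1,\dots,\eta_{i-1}$, and these answers carry weight $t=\sum_{j<i}a_j^2<1/2$. Let $\bar U=\E[U\mid\eta_1,\dots,\eta_{i-1}]$. Applying Fact~\ref{f:gauss}(iv) to each coordinate,
\[
\E\|\bar U\|\le(\E\|\bar U\|^2)^{1/2}\le\|\varphi\|_{L^{1+t}}\le\tfrac12 .
\]
The function $\|\bar U\|$ is also $(\gamma/\sqrt m)$-Lipschitz. Thus $\|\bar U\|\le0.55$ except with probability $e^{-m/(800\gamma^2)}$.

Given $\eta_1,\dots,\eta_{i-1}$, the variable $\ip fU$ has mean at most $\|\bar U\|$ and is $(\gamma/\sqrt m)$-Lipschitz in the remaining Gaussians. So $\ip fU\le\|\bar U\|+0.05$, except with the same probability. Outside these two events,
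\[
\|x_a-U\|\ge\ip{f}{x_a-U}\ge1/\sqrt2-0.6>\tfrac1{10}.
\]
This proves \eqref{eq:fixed}.

\smallskip
It remains to make the bound uniform in $a$ and $\beta$. Note that $U=(\gamma Wx_a+\beta\be)_+$. When $\|W\|\le3$, the quantity $\|x_a-U\|$ is $(1+3\gamma)$-Lipschitz in $a$ and $1$-Lipschitz in $\beta$.

Take a net of the unit sphere of $\R^J$ with mesh $1/(40(1+3\gamma))$, and a net of $[-\kappa,3\gamma+2]$ with mesh $1/40$. Their product can be chosen to have at most $C^J$ points, with $C$ absolute. If $c_0$ is small and $m$ is large, then
\[
2C^Je^{-m/(800\gamma^2)}+e^{-m/2}\le0.05 .
\]
So with probability at least $0.95$, we have $\|W\|\le 3$ and $\|x_a-U\|\ge1/20$ for all unit $a$ and all $\beta\in[-\kappa,3\gamma+2]$. For $\beta>3\gamma+2$, we have $\|U\|\ge\beta-3\gamma>2$, and the bound holds as well. Scaling $(x,\beta)$ completes the proof.
\end{proof}

\subsection{Noisy products}
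The simulation pays for an exact product in each direction that has been queried heavily, and answers everything else from $\widehat W$. Its bookkeeping resembles frequent directions \cite{Liberty}. Its use of $\widehat W$ is a matrix form of adaptive Gaussian composition \cite{ST}.

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Fix $W$. By linearity, we may assume that queries with the same seed are orthonormal. By Fact~\ref{f:adapt}, each call then returns $Wq+\nu\eta$, where $\|q\|=1$ and $\eta\sim\cN(0,I/m)$ is fresh.

If $\theta\nu^2\le4$, answer each call with an exact product plus simulated noise. This is within budget, since $\theta(1+\nu^2)\le5$. From now on, suppose that $T:=\theta\nu^2/2>2$.

\smallskip\noindent\emph{Choosing the exact products.}
Maintain orthonormal vectors $f_1,f_2,\dots$ whose products with $W$ are known. Maintain also a matrix $C\succeq0$ that vanishes on their span and has $\|C\|<T$. Initially the list is empty and $C=0$.

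On a query $q$, let $q'$ be its component orthogonal to the list. The product $W(q-q')$ is known, so it remains to produce $Wq'+\nu\eta$, which we do below. Add $q'q'^\top$ to $C$. In the spectral decomposition of $C$, remove every term $\lambda_jf_jf_j^\top$ with $\lambda_j\ge T$, append its $f_j$ to the list, and query $Wf_j$ exactly.

At all times,
\[
\sum q'q'^\top=C+\sum_j\lambda_jf_jf_j^\top .
\]
The terms on the right act on mutually orthogonal subspaces, and each has norm below $T+1<2T$. Hence
\begin{equation}\label{eq:budget}
\sum q'q'^\top\prec\theta\nu^2I .
\end{equation}
Taking traces in the identity shows that there are at most $N/T\le5N/(\theta(1+\nu^2))$ exact products.

\smallskip\noindent\emph{Producing $Wq'+\nu\eta$.}
Let $P=\theta I-\nu^{-2}\sum q'q'^\top$, with the sum over earlier queries. We maintain a matrix $\widehat W$ such that, given the simulated history, the rows of $\widehat W-W$ are i.i.d.\ $\cN(0,P^{-1}/m)$. This holds at the start.

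Put $a=q'/\nu$ and $\pi=a^\top P^{-1}a$. By \eqref{eq:budget} we have $P-aa^\top\succ0$, so $\pi<1$. Draw an independent $\psi\sim\cN(0,(1-\pi)I/m)$. Return $\nu(\widehat Wa+\psi)$, and replace $\widehat W$ by
\[
\widehat W'=\widehat W-\frac{\psi\,a^\top P^{-1}}{1-\pi}.
\]
Consider one row, and multiply all covariances by $m$. The entry of $(\widehat W-W)a+\psi$ has variance $\pi+(1-\pi)=1$. Its covariance with the row of $\widehat W'-W$ is $P^{-1}a-P^{-1}a=0$. That row has covariance
\[
P^{-1}+\frac{P^{-1}aa^\top P^{-1}}{1-\pi}=(P-aa^\top)^{-1}.
\]
These variables are centered and jointly Gaussian, and different rows are independent. So the answer has the required law, and the invariant is preserved.
\end{proof}

\begin{corollary}\label{cor:noisy}
There is an absolute constant $c_1>0$ such that the following holds for all large $m$ and all $\nu\ge0$. If an algorithm outputs $x$ after at most $c_1m(1+\nu^2)$ $\nu$-noisy products with a standard $W$, then with probability at least $0.9$,
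\begin{equation}\label{eq:nofix}
\|x-(\gamma Wx+\beta\be)_+\|\ge\tfrac1{40}\|x\|\qquad\text{for all }\beta\ge-\kappa\|x\|.
\end{equation}
\end{corollary}
\begin{proof}
Take $\theta=(200\gamma)^{-2}$ and $c_1=c_0\theta/5$, and apply Lemma~\ref{lem:sim}. Gaussian conditioning gives
\[
W=W_0+\frac{W_1}{\sqrt{1+\theta}},\qquad W_0=\frac{\theta\,\widehat W}{1+\theta},
\]
where $W_1$ is standard and independent of $\widehat W$, and $W_0$ is $\sqrt{\theta/(1+\theta)}$ times a standard matrix.

Given $\widehat W$, a product with $W$ is equivalent to a product with $W_1$. So Lemma~\ref{lem:exact} applies to $W_1$. Except with probability $2e^{-m/2}$, we also have
\[
\|W-W_1\|\le3\sqrt\theta+\tfrac32\theta\le5\sqrt\theta=\frac1{40\gamma}.
\]
Replacing $W_1$ by $W$ therefore changes the left side of \eqref{eq:nofix} by at most $\|x\|/40$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
Set $C_2=4+3\gamma+\kappa$, $C_1=1000C_2$ and $\alpha=C_1\eps/D$. Take the constant $c$ of the theorem small enough that $\alpha\le L/C_2$. Let $m_0$ be an absolute constant beyond which Lemma~\ref{lem:copos} and Corollary~\ref{cor:noisy} hold.

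Steps 1--3 show that, for $m\ge m_0$ and every $\ell\in[\alpha,L/C_2]$,
\begin{equation}\label{eq:trade}
\Comp(\eps)\gtrsim\min\Big\{m\Big(1+\frac{B^2}{\ell^2}\Big),\ \frac{S^2\ell^2R^2}{\eps^4}\Big\}.
\end{equation}
We use \eqref{eq:inst} and \eqref{eq:oracle} with
\[
\mu=\frac{\alpha^2}{\ell},\qquad \nu=\frac{B}{\gamma\ell},\qquad N=\Big\lfloor\min\Big\{c_1m(1+\nu^2),\frac1{10p}\Big\}\Big\rfloor,\qquad n=N+\Big\lceil\frac{160(N+1)\ell^2}{\alpha^2}\Big\rceil .
\]

\paragraph{Step 1: the instance is admissible.}
Call $W$ \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:copos}, and suppose that it is good. Since $\mu\le\alpha\le\ell$,
\[
\|A\|\le\ell(1+3\gamma+\kappa)+\alpha+2\mu\le C_2\ell\le L .
\]
Also $\|z^\star\|=\sqrt2D\le R$. For $\delta=(x,\delta_y,\delta_s)$ with $x\ge0$,
\begin{equation}\label{eq:copos}
\begin{aligned}
\ip{A\delta}{\delta}&\ge\ell\ip{\be}{x}^2-\alpha\ip{\be}{x}\|\delta_y\|+\mu\big(\|\delta_y\|^2-|\delta_s|\,\|\delta_y\|+\delta_s^2\big)\\
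&\ge\ell\ip{\be}{x}^2-\alpha\ip{\be}{x}\|\delta_y\|+\tfrac\mu2\|\delta_y\|^2\ \ge\ 0,
\end{aligned}
\end{equation}
because $\alpha^2\le2\ell\mu$. Moreover $G(z)=A(z-z^\star)$, and every normal vector $v$ at a feasible $z$ has $\ip{v}{z-z^\star}\ge0$. Hence $z^\star$ is a Minty solution.

The oracle is affine and unbiased. Its variance is
\[
B^2\|x\|^2+\mu^2t(s)^2\,\frac{1-p}{p}=B^2\|x\|^2+\frac{\max\{\sigma,BD\}^2\,t(s)^2}{D^2}\le B^2\|z\|^2+\sigma^2 .
\]
The same computation for the difference of two evaluations gives \eqref{eq:msl}.

\paragraph{Step 2: what $N$ calls reveal.}
Suppose an algorithm has expected residual at most $\eps$ and makes at most $(N+1)/10$ expected calls on each of these admissible instances. If it requests call number $N+1$, stop it and output $0$. By Markov's inequality, the stopped algorithm has residual at most $10\eps$ with probability at least $0.8$ on each such instance. Thus
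\begin{equation}\label{eq:succ}
\Pr\big(W\text{ is good and }\res(z^\out)\le10\eps\big)\ge0.72 .
\end{equation}

Define the \emph{quiet run} by using the same randomness but setting every $\zeta$ to $0$. It agrees with the actual run except with probability $Np\le0.1$. Let $(x,y,s)$ be its output.

Given $u$, the quiet run accesses $W$ only through $\nu$-noisy products. By Corollary~\ref{cor:noisy}, its output satisfies \eqref{eq:nofix} with probability at least $0.9$.

Now condition on all randomness except $u$. The quiet run accesses $u$ only through inner products with the $y$-parts of its queries. Orthogonalize these vectors and the output $y$, padding if necessary, to obtain $q_1,\dots,q_{N+1}$. Each $q_j$ is determined by the numbers $\ip{u}{q_i}$ with $i<j$.

Given those numbers, the component of $u$ orthogonal to $q_1,\dots,q_{j-1}$ is uniform on a sphere of radius at most $1$ in dimension $n-j+1$. So $\E\sum_j\ip{u}{q_j}^2\le(N+1)/(n-N)$. By Markov's inequality, with probability at least $0.9$,
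\begin{equation}\label{eq:corr}
|\ip uy|\le\frac{\alpha}{4\ell}\|y\| .
\end{equation}

\paragraph{Step 3: the residual is large.}
By Step 2, with probability at least $0.72-0.3>0$ the following all hold: $W$ is good, $\res(x,y,s)\le10\eps$, and both \eqref{eq:nofix} and \eqref{eq:corr} are true. We show that they are incompatible.

The free coordinates give $|G_s|\le10\eps$ and $\|G_y\|\le10\eps$. Therefore
\[
\|y\|\le D+\frac{20\eps}{\mu}=D+\frac{20D\ell}{C_1\alpha}\le\frac{2D\ell}{\alpha}.
\]
By \eqref{eq:corr} we have $|\ip uy|\le D/2$. Hence
\begin{equation}\label{eq:force}
b_0:=\frac{\alpha(D-\ip uy)}{\ell}\ge\frac{500\,C_2\,\eps}{\ell}.
\end{equation}
Put $\beta=b_0-\kappa\ip{\be}{x}\ge-\kappa\|x\|$, so that $x-G_x/\ell=\gamma Wx+\beta\be$. Fact~\ref{f:nat} gives
\[
\|x-(\gamma Wx+\beta\be)_+\|\le10\eps/\ell ,
\]
and then \eqref{eq:nofix} gives $\|x\|\le400\eps/\ell$. It follows that
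\[
b_0=\|(b_0\be)_+\|\le\|(\gamma Wx+\beta\be)_+\|+(3\gamma+\kappa)\|x\|\le\frac{10\eps}{\ell}+(1+3\gamma+\kappa)\|x\|\le\frac{400\,C_2\,\eps}{\ell}.
\]
This contradicts \eqref{eq:force}, so $\Comp(\eps)\ge(N+1)/10$. Since $\max\{\sigma,BD\}\ge S/3$ and $\mu D=C_1^2\eps^2/(\ell D)$, we have $1/p\gtrsim S^2\ell^2R^2/\eps^4$. This proves \eqref{eq:trade}.

\paragraph{Step 4: a bound for every $m$.}
Take $n=1$, a uniform sign $u$, and $\mu=40\eps/D$. Set $G_x=\Gt_x=0$, and keep the other blocks of \eqref{eq:inst} and \eqref{eq:oracle}. This instance is monotone and admissible, since $\|A\|\le2\mu\le L$.

Residual at most $10\eps$ forces $|s-D|\le D/4$ and $|y-t(s)u|\le D/4$, so $y$ has the sign of $u$. The quiet run is independent of $u$. With $N=\lfloor1/(10p)\rfloor$ calls, the success probability is thus at most $0.6<0.8$. Stopping the algorithm as in Step 2 gives
\begin{equation}\label{eq:base}
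\Comp(\eps)\ge\frac1{100p}\gtrsim1+\frac{S^2}{\eps^2}.
\end{equation}
This proves the theorem for $m<m_0$.

\paragraph{Step 5: choosing $\ell$.}
Let $m\ge m_0$, and write $N_2=\sqrt m\,BRS/\eps^2$ and $N_4=S^2L^2R^2/\eps^4$. Taking $\ell=L/C_2$ in \eqref{eq:trade} gives $\Comp(\eps)\gtrsim\min\{m,N_4\}$. Next define $\ell_*\ge 0$ by $\ell_*^2=\sqrt m\,B\eps^2/(SR)$.
\begin{itemize}
\item If $\ell_*<\alpha$, then $\sqrt m\,BR\le4C_1^2S$, and \eqref{eq:base} gives $\Comp(\eps)\gtrsim N_2$.
\item If $\alpha\le\ell_*\le L/C_2$, then $mB^2/\ell_*^2=S^2\ell_*^2R^2/\eps^4=N_2$, and \eqref{eq:trade} gives $\Comp(\eps)\gtrsim N_2$.
\item If $\ell_*>L/C_2$, the second term of \eqref{eq:trade} is the smaller one at $\ell=L/C_2$, so $\Comp(\eps)\gtrsim N_4$.
\end{itemize}
Together with \eqref{eq:base}, these bounds give $\Comp(\eps)\gtrsim\min\{m+S^2/\eps^2+N_2,\,N_4\}$. Since $S^2/\eps^2+N_2=\chi S^2/\eps^2$, the theorem follows. \qed

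\section{Proofs for Section~\ref{sec:upper}}
We begin with two consequences of Assumption~\ref{as:1}. Since $\partial r$ takes values in $X$, we have $G(z^\star)_Y=0$. For $\delta\in Y$, we have $-G(z^\star)\in\partial r(z^\star+\delta)$, so the Minty condition gives $\ip{A\delta}{\delta}\ge0$. Thus
\begin{equation}\label{eq:sm}
\ip{M\delta}{\delta}\ge\lambda\|\delta\|^2\quad\text{and}\quad\|(M\delta)_Y\|\ge\lambda\|\delta\|\qquad\text{for all }\delta\in Y .
\end{equation}
Next, $z^\star_X$ lies in the domain of $h$ and in the interior of the ball of radius $3R$. So $\partial\bar h$ is $\partial h$ plus the normal cone of that ball. It follows that $z^\star$ is also a Minty solution for $G+\partial\bar r$, and that $\partial\bar r(z)=\partial r(z)$ when $\|z\|<3R$.

\subsection{The subroutines}
\begin{lemma}\label{lem:sub}
For $\delta\le1/2$, both $\mathtt{Product}$ and $\mathtt{Solve}$ can be implemented with failure probability at most $\delta$, using $O\big((1+L/\lambda+B^2/\lambda^2)\log^2(2/\delta)\big)$ oracle calls.
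\end{lemma}
\begin{proof}
Let $\bar B^2=B^2+\lambda^2$. For $\Delta\ne0$, choose $t>0$ with $\sigma/t\le\lambda\|\Delta\|$. With independent seeds,
\begin{equation}\label{eq:est}
\frac{\Gt(t\Delta,\xi)-\Gt(-t\Delta,\xi')}{2t}+\lambda\Delta
\end{equation}
is an unbiased estimate of $M\Delta$ with variance at most $\bar B^2\|\Delta\|^2$. For $\Delta=0$, use the estimate $0$. Fact~\ref{f:mom} now gives $\mathtt{Product}$. It also gives a version with tolerance $\tau/3$ at the same order of cost.

For $\mathtt{Solve}$, we average the iterates of stochastic extragradient. As in \cite{PJ}, the residual of the average telescopes.

Let $F(y)=(g+M(x,y))_Y$. By \eqref{eq:sm}, it has a unique zero $y^\circ$. Set $\Gamma=\|(x,y^\circ)\|$ and
\[
\eta=\min\Big\{\frac1{4(L+\lambda)},\ \frac{\lambda}{15\bar B^2}\Big\}.
\]
Starting from $y_0=0$, iterate
\[
y_{j+1/2}=y_j-\eta(F(y_j)+\psi_j),\qquad y_{j+1}=y_j-\eta(F(y_{j+1/2})+\psi'_j),
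\]
where $\psi_j,\psi'_j$ are the errors from using \eqref{eq:est}. Write
\[
e_j=\E\|y_j-y^\circ\|^2,\qquad a_j=\E\|y_{j+1/2}-y^\circ\|^2,\qquad b_j=\E\|y_j-y_{j+1/2}\|^2 .
\]
Then $\E\|\psi'_j\|^2\le2\bar B^2(\Gamma^2+a_j)$ and $\E\|\psi_j\|^2\le3\bar B^2(\Gamma^2+a_j+b_j)$. Expanding squares and using \eqref{eq:sm},
\begin{align*}
e_{j+1}&\le e_j-2\eta\lambda a_j-b_j+\E\|y_{j+1}-y_{j+1/2}\|^2\\
&\le e_j-2\eta\lambda a_j-b_j+3\eta^2(L+\lambda)^2b_j+15\eta^2\bar B^2(\Gamma^2+a_j+b_j)\\
&\le e_j-\eta\lambda(a_j+b_j)+\eta\lambda\Gamma^2 .
\end{align*}
Since $a_j+b_j\ge e_j/2$ and $e_0\le\Gamma^2$, induction gives $e_j\le2\Gamma^2$. Summing the recursion gives $T^{-1}\sum_{j<T}a_j\le2\Gamma^2$ whenever $T\ge1/(\eta\lambda)$.

Let $\bar y=T^{-1}\sum_{j<T}y_{j+1/2}$. Because $F$ is affine,
\[
F(\bar y)=-\frac{y_T}{\eta T}-\frac1T\sum_{j<T}\psi'_j .
\]
The $\psi'_j$ are martingale differences, so
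\[
\E\|F(\bar y)\|^2\le12\,\Gamma^2\Big(\frac1{\eta^2T^2}+\frac{\bar B^2}{T}\Big).
\]
Take $T=\lceil C/(\eta\lambda)\rceil=O(1+L/\lambda+B^2/\lambda^2)$, with $C$ a large absolute constant. Then $\|F(\bar y)\|\le\tau\Gamma/4$ with probability at least $1/2$. In that case \eqref{eq:sm} gives $\|\bar y-y^\circ\|\le\Gamma/4$, so $\Delta=(x,\bar y)$ satisfies $\|F(\bar y)\|\le\tau\|\Delta\|/3$.

Generate $\lceil\log_2(2/\delta)\rceil$ independent candidates. For each, estimate $F(\bar y)$ within $\tau\|\Delta\|/3$, with total failure probability at most $\delta/2$. Return a candidate whose estimate has norm at most $2\tau\|\Delta\|/3$, or any candidate if there is none. With probability at least $1-\delta$, the returned candidate meets the specification.
\end{proof}

\subsection{Counting the rounds}
\begin{lemma}\label{lem:rounds}
Suppose that step~1 of Algorithm~\ref{alg:outer}, $\mathtt{Product}$ and $\mathtt{Solve}$ always meet their specifications. Then Algorithm~\ref{alg:inner} is well defined, and its output satisfies \eqref{eq:inner}. Over all outer iterations, it uses at most $C(m+K)\Lambda$ rounds, where $\Lambda=\log(2+LR/\eps')$ and $C$ is absolute.
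\end{lemma}
\begin{proof}
The map
\[
x'\mapsto\prox_{\bar h}\big(x'-(g+H\Delta(x'-w_X))_X\big)
\]
is continuous and sends the ball of radius $3R$ in $X$ into itself. By Brouwer's theorem it has a fixed point $x'$. Then $x=x'-w_X$ solves step~(a).

If $\mathtt{Check}(\Delta)$ makes no update, then
\begin{equation}\label{eq:pass}
\|(H-M)\Delta\|\le4\tau\|\Delta\| .
\end{equation}
A returned pair therefore satisfies $\|g+M\Delta+v\|\le204\,\tau(\|\Delta\|+s_0)$, which implies \eqref{eq:inner}.

To count the rounds, identify $Q$ with its matrix and define
\[
\Phi=\tau^{-2}\,\|H-M|_V\|_F^2,\qquad \Psi=\log\det Q+5\Phi .
\]
Since $Q\succeq I$, we have $\Psi\ge0$. We show that each round that does not return lowers $\Psi$ by at least $1$.

\smallskip\noindent\emph{Rounds that end with an update.}
Let the update be along $\Delta$, and put $\omega=\|(H-M)\Delta\|/(\tau\|\Delta\|)$ before the update. Then $\omega>2$. After the update this ratio is at most $1$, and $H$ is unchanged orthogonally to $\Delta$. So $\Phi$ falls by at least $\omega^2-1\ge3\omega^2/4$. The change in $H/\tau$ has rank one and norm at most $\omega+1\le3\omega/2$.

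Define a linear map on $V\times\R$ by
\[
E(\Delta,s)=\Big(\Delta,\ s,\ \tau^{-1}\big(H\Delta+\tfrac{s}{s_0}g\big)_Y\Big),
\]
and let $E_0$ be its restriction to $(V\cap Y)\times\{0\}$. By \eqref{eq:Q}, $Q$ is a Schur complement of $E^\top E$. Hence
\[
\det Q=\det(E^\top E)/\det(E_0^\top E_0).
\]
Both before and after the update, all singular values of $E$ and $E_0$ are at least $1$.

For such a map, a rank-one change of norm at most $t$ alters the logarithm of the Gram determinant by at most $2\log(1+t)$. To see this, choose an orthonormal basis in which only one column changes. The distance of that column from the span of the others is at least $1$ before and after, and it changes by at most $t$.

Thus $\log\det Q$ rises by at most $4\log(1+3\omega/2)\le6\omega\le3\omega^2$. So $\Psi$ falls by at least $3\omega^2/4>1$.

\smallskip\noindent\emph{Rounds that reach step (e).}
Let $H'$ and $Q'$ be the new model and form. Since $H'$ extends $H$, we have $Q'\preceq Q$. Also, $\Phi$ rises by at most $1$. Put
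\[
e=\tau^{-1}\|(g+H\Delta)_Y\|,\qquad n=(\|\Delta\|^2+s_0^2)^{1/2},\qquad n'=(\|\Delta'\|^2+s_0^2)^{1/2}.
\]
Then $Q(x,s_0)\ge e^2$, and $n<e/200$ because step~(c) did not return.

We have $\Delta-\Delta'\in Y$. By \eqref{eq:sm}, \eqref{eq:pass} and the guarantee of $\mathtt{Solve}$,
\[
\lambda\|\Delta-\Delta'\|\le\|(g+M\Delta)_Y\|+\|(g+M\Delta')_Y\|\le\tau(e+4n+n').
\]
Therefore $n'\le n+(e+4n+n')/2000$, which gives $n'\le e/150$.

The second check made no update, so
\[
\|(H'-M)\Delta'\|\le4\tau\|P_V\Delta'\|+\tau\|\Delta'-P_V\Delta'\|\le5\tau n' .
\]
Hence $\|(g+H'\Delta')_Y\|\le6\tau n'$. Using $\Delta'$ in \eqref{eq:Q} gives
\[
Q'(x,s_0)\le37\,n'^2\le\frac{37}{150^2}\,Q(x,s_0)\le\exp(-6)\,Q(x,s_0).
\]
All eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$ are at most $1$, and the smallest is at most $\exp(-6)$. So $\log\det Q$ falls by at least $6$, and $\Psi$ falls by at least $1$.

\smallskip\noindent\emph{Increases of the potential.}
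Since $\|w_k\|\le R$ and $G(z^\star)_Y=0$, we have $\|g_Y\|\le2LR+\eps'$. As $s_0\tau=\eps'/2000$, taking $\Delta=0$ in \eqref{eq:Q} shows that $\log Q(0,1)=O(\Lambda)$.

At the start, $\Phi\le m$, and the other $m$ diagonal entries of $Q$ are at most $1+(1+(L+\lambda)/\tau)^2$. Hadamard's inequality and $\lambda\ge\eps'/R$ give $\Psi=O((m+1)\Lambda)$.

Between outer iterations only $g$ changes. This affects neither $\Phi$ nor the form $Q(\cdot,0)$. We have
\[
\det Q=\det Q(\cdot,0)\cdot\min_xQ(x,1),\qquad 1\le\min_xQ(x,1)\le Q(0,1).
\]
So each change of $g$ raises $\Psi$ by $O(\Lambda)$ at most. There are therefore $O((m+K)\Lambda)$ rounds that do not return, and at most $K$ that do.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
\paragraph{Implementation.}
Step~1 uses Fact~\ref{f:mom}; the variance at $w_k$ is at most $S^2$.

For \eqref{eq:up1}, step~2 uses Algorithm~\ref{alg:inner}. If the number of rounds would exceed the bound in Lemma~\ref{lem:rounds}, we leave the loop with $\hat z=0$.

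For \eqref{eq:up2}, no model is needed. We set
\[
\Delta_k=\prox_{\bar r/\lambda}(w_k-g_k/\lambda)-w_k,\qquad v_k=-g_k-\lambda\Delta_k .
\]
Then $v_k\in\partial\bar r(w_k+\Delta_k)$ and $g_k+M\Delta_k+v_k=A\Delta_k$. So \eqref{eq:inner} holds with $\lambda=8L$.

In both cases, the number of uses of step~1, $\mathtt{Product}$ and $\mathtt{Solve}$ has a deterministic bound $J$. We give each use failure probability $\eps'/(LRJ)$. Define the \emph{ideal run} by replacing every incorrect answer of these subroutines with the exact one. It agrees with the actual run except with probability $\eps'/(LR)$, and it never exceeds the limit on rounds.

\paragraph{One iteration of the ideal run.}
Let $z_k=w_k+\Delta_k$ and $u_k=G(z_k)+v_k$. By step~1 and \eqref{eq:inner},
\begin{equation}\label{eq:hpe}
\|u_k+\lambda\Delta_k\|\le\tfrac18\lambda\|\Delta_k\|+\tfrac14\eps' .
\end{equation}
If the loop stops at step~3, then $\|u_k\|\le2\eps'$ and $\|z_k\|\le R+\eps'/\lambda\le2R$. So $v_k\in\partial r(z_k)$ and $\res(\hat z)\le2\eps'$.

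Otherwise the right side of \eqref{eq:hpe} is at most $\frac38\lambda\|\Delta_k\|$. With the Minty condition for $G+\partial\bar r$, this gives
\[
\|u_k\|\le\tfrac{11}8\lambda\|\Delta_k\|,\qquad \ip{u_k}{w_k-z^\star}\ge-\ip{u_k}{\Delta_k}\ge\tfrac58\lambda\|\Delta_k\|^2 .
\]
Since $\|w_k-z^\star\|\le2R$, these imply $\|\Delta_k\|\le5R$ and $\|z_k\|\le6R$. Given the past, $\hat u_k$ thus has mean $u_k$ and variance at most $\eps'^2\le\lambda^2\|\Delta_k\|^2$. Taking this conditional expectation,
\begin{align*}
\E\|w_{k+1}-z^\star\|^2&\le\|w_k-z^\star\|^2-\Big(\frac14-\frac{(11/8)^2+1}{25}\Big)\|\Delta_k\|^2\\
&\le\|w_k-z^\star\|^2-\frac{\eps'^2}{8\lambda^2}.
\end{align*}

\paragraph{The residual.}
From any iterate, the expected number of further iterations that do not stop is at most $32\lambda^2R^2/\eps'^2$. So each block of $\lceil64\lambda^2R^2/\eps'^2\rceil$ iterations stops with conditional probability at least $1/2$. By the choice of $K$, the ideal run stops at step~3 except with probability $\eps'/(LR)$.

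In the actual run we therefore have $\res(\hat z)\le2\eps'$ except with probability $2\eps'/(LR)$. We always have $\|\hat z\|\le2R$.

Let $T(z)=\prox_{r/L}(z-G(z)/L)$. This map is $2$-Lipschitz and fixes $z^\star$. Together with Fact~\ref{f:nat}, this gives
\[
L\|\hat z-T(\hat z)\|\le\min\{\res(\hat z),\,9LR\}.
\]
Since $L(\hat z-z^\out)-\hat g\in\partial r(z^\out)$,
\[
\res(z^\out)\le2L\|\hat z-z^\out\|+\|\hat g-G(\hat z)\|\le2L\|\hat z-T(\hat z)\|+3\|\hat g-G(\hat z)\| .
\]
Hence $\E\,\res(z^\out)\le2(2\eps'+18\eps')+3\eps'=\eps$.

\paragraph{The number of calls.}
Steps~1 and~4 and the output step use $\Ot(K(1+S^2/\eps^2))$ calls. For $\lambda=8L$ there are no others, which proves \eqref{eq:up2}.

For $\lambda=\eps\sqrt\chi/R$, we have $K=\Ot(\chi)$. By Lemmas~\ref{lem:sub} and~\ref{lem:rounds}, the total is
\[
\Ot\Big(\chi\Big(1+\frac{S^2}{\eps^2}\Big)+(m+\chi)\Big(1+\frac{LR}{\eps\sqrt\chi}+\frac{B^2R^2}{\chi\,\eps^2}\Big)\Big).
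\]
By \eqref{eq:chi}, we have $\chi\le m+1$ and
\[
\frac{(m+\chi)B^2R^2}{\chi}\le\sqrt m\,BRS+S^2=\chi S^2 .
\]
This proves \eqref{eq:up1}. \qed

\end{document}
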